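# A Sharp Threshold for Continuation in $\ell_0$ Alternating Minimization for Robust PCA on Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\ell_0$ alternating minimization method of Lyu, Liu, Shu, Wang and Zhang lowers its sparsity penalty whenever the residual stagnates. Their experiments show an abrupt failure when the initial penalty $\lambda_0$ is too small or the rank $p$ is too large. We locate this transition for $n\times n$ Gaussian data with a fraction $\alpha$ of random outliers and $n^{\epsilon}\le p\le n^{1/3-\epsilon}$, when the method runs without an amplitude bound or penalty floor. For their reduction factor $0.8$ and $\alpha\le0.4$, there is an explicit constant $\theta_c$ with the following property. If $\sqrt{n\lambda_0}/p$ stays above $\theta_c$ by a fixed margin and $p\lambda_0\le n^{-\epsilon}$, recovery is exact. If it stays below $\theta_c$ by a fixed margin, the error never falls below a fixed fraction of its initial value, although the residual tends to zero. With their default parameters and $\alpha=0.05$, the critical rank is about $12.04\,n^{1/4}$. We also prove a lower bound, with the best constant, on the error of every penalty sequence during the first $O(\log\log n)$ iterations.

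## 1. Introduction

Robust principal component analysis seeks a low-rank matrix $Z^*$ and a sparse matrix $S^*$ from $D=Z^*+S^*$. The classical convex approach recovers an incoherent matrix of nearly linear rank from a small constant fraction of randomly placed outliers [2]. Nonconvex methods are cheaper, but they require a schedule of thresholds.

Lyu et al. [1] minimize $\frac12\|D-Z-S\|_F^2+\lambda\|S\|_0$ over matrices $Z$ of rank at most $p$, alternating between the two blocks. Let $\mathcal T_p$ be the rank-$p$ truncated SVD. Starting from $Z^0=\mathcal T_p(D)$, their method computes
$$
S^k_{ij}=(D-Z^{k-1})_{ij}\,\mathbf 1_{|(D-Z^{k-1})_{ij}|>\sqrt{2\lambda_k}},\qquad Z^k=\mathcal T_p(D-S^k). \tag{1.1}
$$
Write $R^k=D-S^k-Z^k$. The penalties follow the continuation rule
$$
\lambda_1=\lambda_0,\qquad 
\lambda_{k+1}=\begin{cases}\rho\lambda_k&\text{if }k>k_w\text{ and }\|R^k\|_F>0.9\|R^{k-1}\|_F,\\ \lambda_k&\text{otherwise.}\end{cases}\tag{1.2}
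$$
Their defaults are $\rho=0.8$, a warmup of $k_w=10$ iterations, and $\lambda_0=30/\sqrt n$. We omit their amplitude bound, which is inactive by default. Since we study exact recovery, we also omit the penalty floor and the stopping test. A run that uses these two agrees with ours until it reaches the floor or stops.

The convergence rate in [1] is local and concerns a fixed penalty. Recovery under a random model is left as an open direction, and the observed transitions in $\lambda_0$ and $p$ are not quantified.

Recovery guarantees exist for related thresholding methods [3, 4, 5, 6]. They allow arbitrary outlier positions but need an outlier fraction of order at most $1/p$. They also keep the threshold above the largest entrywise error, so that no clean entry is ever declared an outlier. The transition studied here lies far below that level. At the critical penalty for the defaults, the first iteration declares about 65% of the clean entries to be outliers.

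Lowering a threshold gradually is a form of graduated nonconvexity [7]. Predicting an algorithm by a scalar recursion is the idea of state evolution [8], which has been extended to alternating minimization with fresh samples in each step [9] and to further classes of algorithms [10]. In (1.1) the same data are reused and the update is discontinuous. Wang and Wei [6] identify this discontinuity as an obstacle to leave-one-out analysis and assume Lipschitz thresholding instead. We know of no earlier exact recovery threshold for a continuation schedule in robust PCA.

We use the synthetic model of [1], with an independently sampled support and a deterministic outlier variance.

**Model.** Fix $\alpha\in(0,1)$ and $\epsilon>0$, and let $n^\epsilon\le p\le n^{1/3-\epsilon}$. Let $Z^*=UV^{\mathrm T}$, where $U,V\in\mathbb R^{n\times p}$ have independent $N(0,1)$ entries. Each position belongs to the support $\mathcal I$ independently with probability $\alpha$. On $\mathcal I$, the entries of $S^*$ are independent $N(0,p/\alpha)$.

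Our contributions, all in this model, are as follows. First, we derive a scalar recursion for the error and residual over $O(\log\log n)$ iterations, and deduce a sharp lower bound for all penalty sequences over that horizon. Second, we prove exact recovery for every $\alpha<\sqrt\rho$, provided $\lambda_0$ exceeds a constant multiple of $p^2/n$ and $p\lambda_0\le n^{-\epsilon}$. Third, we show that the order $p^2/n$ cannot be improved, and we find the exact constant when $\rho=0.8$ and $\alpha\le0.4$.

Section 2 states the main results, and Section 3 gives the convergence analysis behind them. Section 4 compares the threshold with the experiments of [1], and Section 5 concludes. Proofs are in Appendix A.

**Notation.** The parameters $\alpha,\rho,k_w\ge1$ and $\epsilon$ are fixed as $n\to\infty$. "With high probability" means with probability tending to one. We put
$$
E^k=Z^k-Z^*,\qquad \gamma=\sqrt\rho,\qquad \tau_k=\frac{\sqrt{n\lambda_k}}p,\qquad \theta=\frac{\sqrt{n\lambda_0}}p .
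$$
The method *recovers* if, with high probability, $(Z^k,S^k)\to(Z^*,S^*)$ as $k\to\infty$ and $\operatorname{supp}S^k=\mathcal I$ for all large $k$. It *stalls* if there is a constant $c>0$ such that, with high probability, $\|E^k\|_F\ge c\|E^0\|_F$ for all $k$.

## 2. Main results

For a standard Gaussian variable $g$, define
$$
G(t)=\mathbb E\big[g^2\mathbf 1_{|g|\le t}\big],\qquad w(t)=(1-\alpha)G(t),\qquad F(t)=\frac t{1-w(t)},\qquad c_\alpha=(1-\alpha)\sqrt{2/\pi}.
$$
The map $F$ is an increasing bijection of $(0,\infty)$. If $\alpha<\gamma$, let $t_+$ be the solution of $w(t_+)=1-\gamma$.

### 2.1. A lower bound for every penalty sequence

**Theorem 2.1 (Cubic lower bound).** *Fix $C_0>0$ and put $K=\lceil C_0\log\log n\rceil$. With high probability, every sequence of penalties in (1.1), however it depends on the data, satisfies*
$$
\frac{\|E^k\|_F^3}{\|E^0\|_F^3}\ \ge\ 1-c_\alpha\sum_{j=1}^k\Big(\frac{n\lambda_j}{p^2}\Big)^{3/2}-o(1)\qquad\text{for all }k\le K.
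$$
*The constant $c_\alpha$ is best possible. If $\tau_k\equiv\tau$, the number of iterations needed to halve the error is asymptotic to $7/(8c_\alpha\tau^3)$, as $n\to\infty$ and then $\tau\to0$.*

*Proof.* See Appendix A.6.

### 2.2. The critical penalty

**Theorem 2.2 (Order of the critical penalty).** *Use rule (1.2) with any $\rho\in(0,1)$.*

1. *If $\alpha<\sqrt\rho$, $\liminf\theta>t_+$ and $p\lambda_0\le n^{-\epsilon}$, the method recovers.*
2. *There is $t_->0$, depending only on $\alpha,\rho,k_w$, such that the method stalls if $\theta\le t_-$.*

Now let $\rho=0.8$ and $\alpha\le0.4$. The ratio $F(F(t))/t$ increases from $1$ to $\alpha^{-2}$, so there is a unique $t_c>0$ with $\gamma F(F(t_c))=t_c$. Using superscripts for iterates of $F$, define
$$
\theta_c=F^{-(k_w-1)}(t_c). \tag{2.1}
$$

**Theorem 2.3 (Sharp threshold).** *Use rule (1.2) with $\rho=0.8$, and let $\alpha\le0.4$.*

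1. *If $\liminf\theta>\theta_c$ and $p\lambda_0\le n^{-\epsilon}$, the method recovers.*
2. *If $\limsup\theta<\theta_c$, the method stalls. Moreover, for every $\beta>0$, with high probability $S^k$ is nonzero on at least a fraction $1-\beta$ of the clean entries for all large $k$.*
3. *As $k_w\to\infty$, we have $\theta_c\sim(c_\alpha k_w)^{-1/3}$.*

*Proof.* Both theorems are proved in Appendix A.6.

**Corollary 2.4 (Default parameters).** *Let $\alpha=0.05$, $\rho=0.8$, $k_w=10$ and $\lambda_0=30/\sqrt n$, and put $c_*=\sqrt{30}/\theta_c$. The method recovers if $\limsup p/n^{1/4}<c_*$ and stalls if $\liminf p/n^{1/4}>c_*$.*

*Proof.* Here $\theta=\sqrt{30}\,n^{1/4}/p$, and $p\lambda_0\le n^{-\epsilon}$ for large $n$. Apply Theorem 2.3. ∎

For these parameters, $t_c\approx0.6058$, $\theta_c\approx0.455$ and $c_*\approx12.04$.

**Remark 2.5 (Interpretation).** The initial error has entries of typical size $p\sqrt{2/n}$, and $\theta$ is the initial threshold in these units. Stalling means that the relative error stays of order at least $\sqrt{p/n}$. Part 3 of Theorem 2.3 says that a small $\theta$ requires a warmup of about $1/(c_\alpha\theta^3)$ iterations, and that this suffices.

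## 3. Convergence analysis

### 3.1. A scalar law for the error

Given $\tau_1,\tau_2,\dots$, set $e_0=1$ and
$$
t_k=\frac{\tau_k}{e_{k-1}},\qquad w_k=w(t_k),\qquad e_k=(1-w_k)e_{k-1},\qquad r_k=e_{k-1}\sqrt{w_k(1-w_k)}. \tag{3.1}
$$

**Theorem 3.1 (Error and residual).** *Fix $C_0>0$ and put $K=\lceil C_0\log\log n\rceil$. With high probability, uniformly over $\tau_1,\dots,\tau_K\in[0,\log^2n]$ and $1\le k\le K$,*
$$
\frac{\|E^0\|_F}{p\sqrt{2n}}=1+o(1),\qquad \frac{\|E^k-e_kE^0\|_F}{p\sqrt{2n}}=o(1),\qquad \frac{\|R^k\|_F}{p\sqrt{2n}}=r_k+o(1).
$$

*Proof.* See Appendices A.1–A.3.

The next two subsections show that finitely many steps of (3.1) can decide the entire run.

### 3.2. Stalling

**Lemma 3.2 (Limited movement).** *Let $D$ be any $n\times n$ matrix and use (1.2). For $l\ge1$, put*
$$
\Lambda_{ij}=\sqrt{2\lambda_l}+\sum_{k\ge l}|R^k_{ij}|,\qquad \Gamma=k_w+\frac{12}{1-\gamma}.
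$$
*Then $\|\Lambda\|_F\le\Gamma n\sqrt{2\lambda_l}$. For every $k\ge l$,*
$$
|(D-Z^k)_{ij}|\ge|(D-Z^{l-1})_{ij}|-\Lambda_{ij},
$$
*and $S^k_{ij}\ne0$ whenever the right side is positive.*

In particular, $R^k\to0$ for every input. A small residual is therefore no evidence of recovery.

**Proposition 3.3 (Stalling criterion).** *Use (1.2). For each $\beta>0$ there is $t_->0$, depending only on $\alpha,\rho,k_w,\beta$, with the following property. If $t_l\le t_-$ with high probability for some fixed $l$, the method stalls. With high probability, $S^k$ is then nonzero on at least a fraction $1-\beta$ of the clean entries for all $k\ge l$.*

*Proof.* Both statements are proved in Appendix A.4.

### 3.3. Exact recovery

**Proposition 3.4 (Recovery criterion).** *Use (1.2), with $\alpha<\gamma$ and $p\lambda_0\le n^{-\epsilon}$. If $t_l\ge t_++c$ with high probability for some fixed $l$ and $c>0$, the method recovers.*

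*Proof.* See Appendix A.5.

## 4. Comparison with numerical experiments

Appendix B of [1] varies the rank and the initial penalty separately, at $n=1000$ and $\alpha=0.05$. The table lists their runs closest to the transition, ordered by $\theta$. Here $\lambda_b=30/\sqrt n$.

| $p$ | $\lambda_0/\lambda_b$ | $\theta$ | Reported relative error | Reported support error |
|---|---|---|---|---|
| 50 | 1 | 0.616 | $3.0\times10^{-7}$ | 0.004% |
| 25 | 0.25 | 0.616 | $2.2\times10^{-7}$ | 0.006% |
| 75 | 1 | 0.411 | $3.3\times10^{-1}$ | 1758% |
| 25 | 0.1 | 0.390 | $1.7\times10^{-1}$ | 1875% |
| 100 | 1 | 0.308 | $4.5\times10^{-1}$ | 1710% |

All other runs in those two experiments have $\theta>0.87$ and succeed. Thus $\theta_c\approx0.455$ separates success from failure in both, with no fitted parameter. Theorem 2.3 also gives a limiting ratio of false detections to true outliers of $(1-\alpha)/\alpha=1900\%$. These ranks exceed $n^{1/3}$, so the agreement is an observation and not a consequence of the theorems.

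## 5. Conclusion

In the model above, recovery by $\ell_0$ alternating minimization is governed by $n\lambda_0/p^2$. The default penalty works up to a rank of order $n^{1/4}$ and no further, and the critical constant is explicit. Bounded ranks, ranks above $n^{1/3}$, and the exact constant for general $(\alpha,\rho)$ are not settled here.

## Appendix A. Proofs

### A.1. Conventions and basic estimates

Divide all matrices by $\eta=p\sqrt{2/n}$. Then $Z^*=UV^{\mathrm T}/\eta$, the outliers have variance $s^2=n/(2\alpha p)$, and the threshold is $\tau_k$. With $\psi_\tau(x)=x\mathbf 1_{|x|\le\tau}$ applied entrywise, (1.1) becomes
$$
Z^k=\mathcal T_p(Z^*+W^k),\qquad W^k=E^{k-1}+\Psi^k,\qquad \Psi^k=\psi_{\tau_k}(S^*-E^{k-1}).
$$
Put $\delta=1/p+p/\sqrt n$. Then $\eta\le2\delta$ and $\sqrt p\,\delta\le2n^{-\epsilon/2}$.

The letter $C$ denotes a constant and $L$ a fixed power of $\log n$. Both may change from line to line, and neither depends on $k$. Note that $\alpha^{-K}\le L$ and $L^K=n^{o(1)}$. An event is *overwhelming* if it fails with probability at most $e^{-c\log^2n}$. The model is invariant under transposition, so we prove row statements and use their column versions freely.

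Let $P_U,P_V$ project onto the column spaces of $U,V$. The projection onto the tangent space $T$ at $Z^*$ is
$$
P_TX=XP_V+P_UX(I-P_V).
$$
Write $P_T^\perp=\mathrm{Id}-P_T$, and let $P_{\mathcal I}$ denote restriction to $\mathcal I$. We use the following quantities:

- $\|X\|_a=\|X\|_F/n$.
- $\|X\|_r$ is the largest Euclidean norm of a row or column of $X$, divided by $\sqrt n$.
- $[X]$ is the largest norm of a row of $XP_V$ or a column of $P_UX$, divided by $\sqrt n$.
- $N(X)=\|X\|_r+\sqrt p\,\log n\,\|X\|_a$ and $M(X)=\|X\|_r+\sqrt p\,\|X\|_{\rm op}/n$. Note that $M\le N$.

We use two standard tail bounds. An $a\times b$ standard Gaussian matrix with $a\ge b$ has all singular values within $\sqrt b+x$ of $\sqrt a$, except with probability $2e^{-x^2/2}$ [14]. A sum of independent centered matrices of polynomial dimension, with norms at most $b$ and matrix variance at most $v$, overwhelmingly has norm at most $C(\sqrt v\log n+b\log^2n)$. This is Bernstein's inequality [13].

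The following events are overwhelming.

**(G1)** The singular values of $U,V$ are $\sqrt n(1+O(\sqrt{p/n}))$. Their rows $u_i,v_j$ have squared norms $p+O(\sqrt p\log n)$. Hence $\sigma_p(Z^*)\ge n/(2\eta)$, and the diagonal entries of $P_U,P_V$ are at most $2p/n$. Also $\|S^*\|_{\rm op}\le Cn/\sqrt p$, by the norm bound for independent sub-Gaussian entries [14].

**(G2)** For every index set $J$,
$$
\Big\|\sum_{j\in J}v_jv_j^{\mathrm T}\Big\|_{\rm op}\le C(p+|J|\log n).
$$
To see this, take $x^2=2p+6|J|\log n$ in the Gaussian bound and sum over $J$.

**(G3)** Let $J_i$ be the diagonal indicator matrix of row $i$ of $\mathcal I$. Then $P_TP_{\mathcal I}P_T-\alpha P_T$ and all $P_VJ_iP_V-\alpha P_V$ have operator norm at most $L\sqrt{p/n}$. This is Bernstein's inequality with $b,v\le4p/n$, as in [11].

**(G4)** For a given $\vartheta\ge1$, the set $\mathcal S_\vartheta=\{(i,j)\in\mathcal I:|S^*_{ij}|\le3\vartheta\}$ has at most $C\vartheta\sqrt{np}$ elements in each row and column. This is Chernoff's bound.

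We work on these events. By (G1), each row of $P_UX(I-P_V)$ has norm at most $\sqrt{2p/n}\,\|P_TX\|_F$. Therefore
$$
\|P_TX\|_a\le\sqrt2\,[X],\qquad \|P_TX\|_r\le[X]+\sqrt{2p}\,\|P_TX\|_a,\qquad N(P_TX)\le2N(X). \tag{A.1}
$$
If $Y$ has at most $\phi n$ nonzero entries in each row and column, where $\phi\ge p/n$, then (G2) gives
$$
[Y]\le C\sqrt{\phi\log n}\,\|Y\|_r,\qquad \|P_TY\|_a\le C\sqrt{\phi\log n}\,\|Y\|_a. \tag{A.2}
$$
Finally, suppose that weights $0\le H_{ij}\le L/\delta$ have row and column sums at most $Ln$. Apply (G2) to each level set $\{j:H_{ij}>x\}$ and integrate over $x$. Since $p/\delta\le\sqrt n$, we obtain
$$
\sum_jH_{ij}z_j^2\le L\|z\|^2\quad(z\in\operatorname{range}V),\qquad \sum_{i,j}H_{ij}X_{ij}^2\le L\|X\|_F^2\quad(X\in T). \tag{A.3}
$$
The second bound follows by applying the first to the rows of $XP_V$ and its column version to $P_UX(I-P_V)$.

**Lemma A.1 (Truncated SVD).**

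(a) *Suppose $\omega:=2\|W\|_{\rm op}/\sigma_p(Z^*)\le1/4$. Write $\mathcal T_p(Z^*+W)=Z^*+P_TW+Q$, and let $\hat P$ project onto its row space. Then $\|\hat P-P_V\|_{\rm op}\le\omega$ and*
$$
\|Q_{i\cdot}\|\le\|W_{i\cdot}(\hat P-P_V)\|+C\omega\sqrt{p/n}\,\|W\|_{\rm op}. \tag{A.4}
$$
*Moreover, $\|Q\|_a\le C\eta\|W\|_a^2$ and $N(Q)\le L\eta\sqrt p\,\|W\|_r^2$.*

(b) *If $Z^*+E$ has rank at most $p$ and $\|E\|_{\rm op}\le\sigma_p(Z^*)/2$, then*
$$
\|P_T^\perp E\|_\infty\le C\eta M(E)^2,\qquad \|P_T^\perp E\|_a\le C\eta\|E\|_a^2 .
$$

*Proof.* (a) Let $\hat R=(Z^*+W)(I-\hat P)$. Its operator and Frobenius norms are at most those of $W$. Hence $\|Z^*(I-\hat P)\|_{\rm op}\le2\|W\|_{\rm op}$, which gives the bound on $\hat P-P_V$. The same bound holds for the column-space projection $\hat P'$. Direct multiplication gives
$$
Q=(I-P_U)W(\hat P-P_V)+P_U(\hat P'-P_U)W(I-P_V)-P_U\hat RP_V .
$$
Since $\hat R=(I-\hat P')\hat R$, each term has norm at most $\omega\|W\|$ in both norms. Apart from $W(\hat P-P_V)$, all terms begin with $P_U$, which gives (A.4). The remaining bounds follow from $\omega\le4\eta\|W\|_a$.

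(b) Let $\bar U,\bar V$ be orthonormal bases of the two factor spaces. The Schur complement of $Z^*+E$ vanishes, so
$$
P_T^\perp E=(I-P_U)E\bar V\big(\bar U^{\mathrm T}(Z^*+E)\bar V\big)^{-1}\bar U^{\mathrm T}E(I-P_V).
$$
The inverse has norm at most $4\eta/n$. The rows of $(I-P_U)E$ and the columns of $E(I-P_V)$ have norm at most $2\sqrt n\,M(E)$. Both bounds follow. ∎

### A.2. A comparison sequence

**Lemma A.2 (Initial error).** *On an enlarged probability space there are independent standard Gaussian matrices $A,B\in\mathbb R^{n\times p}$, independent of $(U,V,\mathcal I)$, such that*
$$
\bar E^0=(AV^{\mathrm T}+UB^{\mathrm T})/\sqrt{2p}
$$
*overwhelmingly satisfies $\|E^0-\bar E^0\|_r\le L\sqrt{p/n}$.*

*Proof.* Condition on $(U,V,\mathcal I)$. Both $P_TS^*$ and $\bar E^0$ are centered Gaussian vectors in $T$. By (G1) and (G3), their covariances are
$$
\tfrac n{2p}(\mathrm{Id}+\mathcal E_1)\quad\text{and}\quad\tfrac n{2p}(\mathrm{Id}+\Pi+\mathcal E_2),
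$$
where $\Pi X=P_UXP_V$ and $\|\mathcal E_i\|_{\rm op}\le L\sqrt{p/n}$. Couple them by applying the square roots of these covariances to one standard Gaussian vector. Then draw $S^*$ and $(A,B)$ from their conditional laws.

The square roots differ by $\sqrt{n/(2p)}\,((\sqrt2-1)\Pi+\mathcal E_3)$, with $\|\mathcal E_3\|_{\rm op}\le L\sqrt{p/n}$. A coordinate matrix has $\Pi$-projection of norm at most $2p/n$ and $T$-projection of norm at most $2\sqrt{p/n}$. Thus every entry of $P_TS^*-\bar E^0$ has standard deviation at most $L\sqrt{p/n}$, and overwhelmingly is of that size.

Apply Lemma A.1 with $W=S^*$, for which $\omega\le C\sqrt{p/n}$. By (A.4), it remains to show
$$
\|S^*_{i\cdot}(\hat P-P_V)\|\le L\sqrt p .
$$
We use a leave-one-out step, as in [12]. Let $\hat P^{(i)}$ be the leading right singular projection of $D$ with row $i$ set to zero. This changes $D^{\mathrm T}D$ by a matrix of norm at most $Cnp/\eta^2$, while the spectral gap is at least $cn^2/\eta^2$. The Davis–Kahan theorem gives $\|\hat P-\hat P^{(i)}\|_{\rm op}\le Cp/n$. Hence $\|S^*_{i\cdot}(\hat P-\hat P^{(i)})\|\le C\sqrt p$.

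The matrix $\hat P^{(i)}-P_V$ is independent of $S^*_{i\cdot}$ and has Frobenius norm at most $Cp/\sqrt n$. Gaussian concentration bounds $\|S^*_{i\cdot}(\hat P^{(i)}-P_V)\|$ by $Lsp/\sqrt n\le L\sqrt p$. ∎

The factor bounds in (G1) also hold for $A,B$, whose rows we denote by $a_i,b_j$. Given $(u_i,a_i)$, the entries of row $i$ of $\bar E^0$ are independent $N(0,1+o(1))$, and they are independent of $\mathcal I$. Consequently, with high probability:

- $\|\bar E^0\|_a\to1$ and $\|P_{\mathcal I^c}\bar E^0\|_a\to\sqrt{1-\alpha}$;
- the empirical distribution of $\bar E^0$ on $\mathcal I^c$ tends to $N(0,1)$.

Comparing $E^k$ directly with $e_k\bar E^0$ would leave an error of order $p^{-1/2}$, which is too large for our row estimates. We therefore give each row and column its own multiplier.

Round each $\tau_k$ down to a multiple $\bar\tau_k$ of $1/n$. There are only $e^{o(\log^2n)}$ rounded sequences, so overwhelming estimates hold for all of them simultaneously. Define $\chi_0=1$ and
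$$
\chi_k(\mu,\mu')=\chi_{k-1}(\mu,\mu')\left[1-w\!\left(\frac{\bar\tau_k}{\sqrt{\big(\mu\,\chi_{k-1}(\mu,\mu')^2+\mu'\chi_{k-1}(1,1)^2\big)/2}}\right)\right].
$$
Then $\alpha^k\le\chi_k\le1$. For $\mu,\mu'\in[1/2,2]$, each step applies a smooth map whose first two derivatives are at most $L$. By the chain rule, the first two derivatives of $\chi_k$ are at most $L^{O(K)}=n^{o(1)}$. For the same reason, $\chi_k(1,1)=e_k+O(n^{-1+o(1)})$. Put
$$
x_i^k=\chi_k\Big(\tfrac{\|a_i\|^2}p,\tfrac{\|u_i\|^2}p\Big),\qquad y_j^k=\chi_k\Big(\tfrac{\|b_j\|^2}p,\tfrac{\|v_j\|^2}p\Big),\qquad 
\bar E^k_{ij}=\frac{x_i^k\,a_i^{\mathrm T}v_j+y_j^k\,u_i^{\mathrm T}b_j}{\sqrt{2p}} .
$$
Thus $\bar E^k\in T$, and all multipliers are within $n^{o(1)}p^{-1/2}$ of $e_k$. Overwhelmingly,
$$
\|\bar E^k\|_\infty\le2e_k\log n,\qquad M(\bar E^k)\le Ce_k,\qquad \|\bar E^k-e_k\bar E^0\|_\infty\le n^{o(1)}p^{-1/2}. \tag{A.5}
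$$

**Lemma A.3 (Properties of the comparison sequence).** *Put*
$$
\bar\Psi^k=-P_{\mathcal I^c}\psi_{\bar\tau_k}(\bar E^{k-1}),\qquad d_{ij}=\big||\bar E^{k-1}_{ij}|-\bar\tau_k\big|.
$$
*The following hold overwhelmingly for $k\le K$, with (c) also valid for $k=0$.*

(a) *All row and column sums of $1/(d_{ij}+\delta)$ are at most $Ln$.*

(b) *$[\bar E^{k-1}+\bar\Psi^k-\bar E^k]\le n^{o(1)}\delta$.*

(c) *$[P_{\mathcal I}\bar E^k-\alpha\bar E^k]\le Le_k\sqrt{p/n}$.*

*Proof.* Fix $i$ and condition on $u=u_i$ and $a=a_i$, with squared norms in $[p/2,2p]$. The entries in row $i$ are then independent and identically distributed.

(a) Condition further on $b_j$ and on a value $\|v_j\|^2\ge p/2$. This fixes $y_j^{k-1}$. A coordinate of a uniform unit vector in $\mathbb R^p$ has density at most $\sqrt p$, so $\bar E^{k-1}_{ij}$ has density at most $C\alpha^{-K}\le L$. The excluded values of $\|v_j\|$ have probability at most $e^{-cp}$. Hence $\mathbb E(d_{ij}+\delta)^{-1}\le L$, and Bernstein's inequality proves (a).

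(b) Put $Y=\bar E^{k-1}+\bar\Psi^k-\bar E^k$. By (G1), it suffices to bound $n^{-1}\sum_jY_{ij}v_j$. Each summand overwhelmingly has norm at most $L\sqrt p$. Truncation and Bernstein's inequality show that the average is within $L\sqrt{p/n}$ of its mean.

Write $x=x_i^{k-1}$, $\bar e=\chi_{k-1}(1,1)$, $\tau=\bar\tau_k$ and
$$
c_1=\frac{x\|a\|}{\sqrt{2p}},\qquad c_2=\frac{\|u\|}{\sqrt{2p}},\qquad \varsigma^2=c_1^2+\bar e^2c_2^2 .
$$
The symmetry $b_j\mapsto-b_j$ gives
$$
\mathbb E\big[(\bar E^{k-1}_{ij}-\bar E^k_{ij})v_j\big]=\frac{(x-x_i^k)\,a}{\sqrt{2p}}=w(\tau/\varsigma)\,c_1\frac a{\|a\|}.
$$
Since $\mathcal I$ is independent of the comparison sequence, it remains to prove
$$
\mathbb E\big[\psi_\tau(\bar E^{k-1}_{ij})v_j\big]=\Big(c_1G(\tau/\varsigma)+O(n^{o(1)}/p)\Big)\frac a{\|a\|}. \tag{A.6}
$$

Changing the sign of the component of $v_j$ orthogonal to $a$ shows that this expectation is parallel to $a$. Let $g=a^{\mathrm T}v_j/\|a\|$ and $g'=u^{\mathrm T}b_j/\|u\|$. Then $\bar E^{k-1}_{ij}=c_1g+y_j^{k-1}c_2g'$. Replace $y_j^{k-1}$ by
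$$
y'=\chi_{k-1}\Big(\frac{\|b_j\|^2-g'^2}p,\frac{\|v_j\|^2-g^2}p\Big),
$$
which is independent of $(g,g')$. Overwhelmingly, this changes the argument of $\psi_\tau$ by at most $n^{o(1)}/p$. The new argument has density at most $L$, so the probability of crossing either jump is also at most $n^{o(1)}/p$. The expectation therefore changes by at most $n^{o(1)}/p$.

Given $y'$, Gaussian regression yields
$$
\mathbb E\big[\psi_\tau(c_1g+y'c_2g')\,g\mid y'\big]=c_1G\Big(\tau\big/\sqrt{c_1^2+y'^2c_2^2}\Big).
$$
Each argument of $\chi_{k-1}$ in $y'$ has mean $1-1/p$ and variance at most $2/p$. It lies in $[1/2,2]$ except with probability $e^{-cp}$. Second-order Taylor expansion at $(1,1)$ proves (A.6).

(c) Condition on $U,V,A,B$. Apply Bernstein's inequality to $\sum_j(\mathbf 1_{(i,j)\in\mathcal I}-\alpha)\bar E^k_{ij}v_j$, using (A.5). ∎

### A.3. Proof of Theorem 3.1

Put $\Delta^k=E^k-\bar E^k$, $f_k=\|\Delta^k\|_a$ and $f_k'=\|\Delta^k\|_r$. We prove that, for $k\le K$,
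$$
f_k\le n^{o(1)}\delta,\qquad N(\Delta^k)\le n^{-\epsilon/4+o(1)}. \tag{A.7}
$$
Lemma A.2 covers $k=0$. For step $k$, write $\Delta=\Delta^{k-1}$ and assume $N(\Delta)\le1$. Then $M(E^{k-1})\le C$ and $\|W^k\|_r\le L$. Lemma A.1 gives $\|P_T^\perp\Delta\|_\infty\le C\delta$ and
$$
\Delta^k=P_T\Delta+P_T\Xi+P_T(\bar E^{k-1}+\bar\Psi^k-\bar E^k)+Q,\qquad \Xi=\Psi^k-\bar\Psi^k, \tag{A.8}
$$
where $\|Q\|_a\le L\delta$ and $\|Q\|_r\le L\sqrt p\,\delta$.

*An entrywise bound on $\Xi$.* Let $\vartheta=\log^2n$ and define
$$
H_{ij}=\begin{cases}1+2\vartheta/(d_{ij}+\delta)&\text{on }\mathcal I^c,\\ \vartheta/\delta&\text{on }\mathcal S_\vartheta,\\ 1&\text{on }\mathcal I\setminus\mathcal S_\vartheta.\end{cases}
$$
We claim that
$$
|\Xi_{ij}|\le H_{ij}(|\Delta_{ij}|+\delta)\le H_{ij}\big(|(P_T\Delta)_{ij}|+C\delta\big). \tag{A.9}
$$
On $\mathcal I^c$, the two thresholding decisions can differ only if $|\Delta_{ij}|+\delta\ge d_{ij}$. In that case $1\le2(|\Delta_{ij}|+\delta)/(d_{ij}+\delta)$, and the jump is at most $\vartheta$. On $\mathcal I$ we have $|\Xi_{ij}|\le\vartheta$. Outside $\mathcal S_\vartheta$, a nonzero value also requires $|\Delta_{ij}|\ge\vartheta$. This proves (A.9). By (G4) and Lemma A.3(a), these weights satisfy the hypotheses of (A.3).

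*The Frobenius norm.* Test $\Xi$ against $X\in T$ and use Cauchy–Schwarz with weights $H_{ij}$. By (A.3),
$$
\|P_T\Xi\|_a\le L(f_{k-1}+\delta).
$$
Since $|\Xi_{ij}|\le2\vartheta$, summing (A.9) in the same way also gives $\|\Xi\|_a^2\le L(f_{k-1}+\delta)$.

*The row norms.* Row $i$ of $P_T\Delta$ is $z+z'$, where
$$
z\in\operatorname{range}V,\qquad \|z\|\le\sqrt n\,f'_{k-1},\qquad \|z'\|\le\sqrt n\,\zeta,\qquad \zeta=\sqrt{2p}\,f_{k-1}.
$$
At most $\zeta n$ coordinates have $|z'_j|>\sqrt\zeta$. They contribute at most $2\vartheta\sqrt{\zeta n}$ to the norm of row $i$ of $\Xi P_V$. On the other coordinates, test (A.9) against a unit vector in $\operatorname{range}V$ and use (A.3). This gives
$$
[\Xi]\le L\big(f'_{k-1}+\sqrt\zeta+\delta\big).
$$

*Closing the induction.* Insert these bounds, (A.1) and Lemma A.3(b) into (A.8). For a number $\kappa=n^{o(1)}\delta$ independent of $k$,
$$
f_k\le L(f_{k-1}+\kappa),\qquad 
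f_k'\le L\Big(f'_{k-1}+(\sqrt p\,f_{k-1})^{1/2}+\sqrt p\,(f_{k-1}+\kappa)\Big).
$$
Since $L^K=n^{o(1)}$ and $\sqrt p\,\delta\le2n^{-\epsilon/2}$, these recurrences maintain $N(\Delta^k)\le1$ and give (A.7). Together with (A.5), this proves the first two assertions of the theorem.

*The residual.* We have $R^k=P_T^\perp W^k-Q$, so $\|R^k-P_T^\perp\bar\Psi^k\|_a=o(1)$. Lemma A.3(b) and (A.5) give
$$
\|P_T\bar\Psi^k+w_ke_{k-1}\bar E^0\|_a=o(1).
$$
Because $\psi_\tau(x)^2=x\psi_\tau(x)$ and $\bar E^{k-1}\in T$,
$$
\|\bar\Psi^k\|_a^2=-n^{-2}\langle P_T\bar\Psi^k,\bar E^{k-1}\rangle=w_ke_{k-1}^2+o(1).
$$
Subtracting $\|P_T\bar\Psi^k\|_a^2=w_k^2e_{k-1}^2+o(1)$ yields $\|R^k\|_a^2=r_k^2+o(1)$. ∎

### A.4. Stalling

**Proof of Lemma 3.2.** The statement is invariant under scaling, so we use the thresholds $\tau_k$. Optimality of $Z^k$ gives
$$
\|R^k\|_a\le\|D-S^k-Z^{k-1}\|_a\le\tau_k .
$$
The warmup contributes at most $k_w\tau_l$ to $\sum_{k\ge l}\|R^k\|_a$. Afterwards, consider a maximal block of iterations with the same threshold $\tau$. Each residual in the block, other than the first and the last, is at most $0.9$ times its predecessor. The block therefore contributes at most $11\tau$. Successive blocks have thresholds in ratio $\gamma$, which proves the bound on $\Lambda$.

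If $S^k_{ij}\ne0$, then $R^k_{ij}=Z^{k-1}_{ij}-Z^k_{ij}$. Suppose $|(D-Z^{l-1})_{ij}|>\Lambda_{ij}$. By induction, this entry of $D-Z^k$ moves by $R^k_{ij}$ at each step and stays above $\tau_l$ in absolute value. Both conclusions follow. For the other entries, the stated inequality is trivial. ∎

**Proof of Proposition 3.3.** The hypothesis gives $\theta\le\gamma^{-l}t_-$, so Theorem 3.1 and (A.7) apply. On $\mathcal I^c$ we have $D-Z^k=-E^k$. Lemma 3.2 gives $\|\Lambda\|_a\le\Gamma t_-e_{l-1}$, and hence
$$
\|E^k\|_a\ge\big(\sqrt{1-\alpha}-\Gamma t_--o(1)\big)e_{l-1}\qquad(k\ge l).
$$
Also $e_k\ge\alpha^l$ for $k<l$. Thus the method stalls when $t_-\le\sqrt{1-\alpha}/(2\Gamma)$.

By Markov's inequality, $\Lambda_{ij}\le\Gamma\sqrt{t_-}\,e_{l-1}$ outside a fraction $t_-$ of all entries. On $\mathcal I^c$, the empirical distribution of $E^{l-1}/e_{l-1}$ tends to $N(0,1)$. Hence $|E^{l-1}_{ij}|>\Lambda_{ij}$ outside a fraction $O(\Gamma\sqrt{t_-})+o(1)$ of the clean entries. Take $t_-$ small and apply Lemma 3.2. ∎

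### A.5. Proof of Proposition 3.4

*Reaching a large relative threshold.* Suppose first that $\theta\le\log^2n$. For $k\ge l$, induction gives
$$
t_{k+1}\ge\gamma F(t_k)\ge\frac{\gamma}{1-w(t_++c)}\,t_k ,
$$
and this factor exceeds one. Thus $t_{K+1}\ge\log^2n$ for a large fixed $C_0$. Also $\tau_{K+1}\ge\gamma^K\theta\ge n^{-o(1)}$, since $\theta\ge\alpha^lt_+$. Put $k_0=K$ in this case, and put $k_0=0$ if $\theta>\log^2n$.

For $k\ge k_0$, define $\bar E^k=\alpha^{k-k_0}\bar E^{k_0}$ and $\Delta^k=E^k-\bar E^k$. Since $\alpha<\gamma$, (A.5) gives, for every $k>k_0$,
$$
\alpha^{k-1-k_0}e_{k_0}\le\tau_k,\qquad \|\bar E^{k-1}\|_\infty\le\tau_k/2,\qquad M(\bar E^{k-1})\le\tau_k .
$$

*An invariant.* Let $\nu=n^{-\epsilon/5}$. We claim that
$$
N(\Delta^{k-1})\le\nu\tau_k\qquad\text{for all }k>k_0. \tag{A.10}
$$
The first case follows from (A.7). Assume (A.10) at step $k$, and abbreviate $E=E^{k-1}$, $\Delta=\Delta^{k-1}$ and $\tau=\tau_k$. Then $M(E)\le2\tau$ and $\|W^k\|_r\le3\tau$. Since $\eta\tau\le\sqrt{2\lambda_0}=o(1)$, Lemma A.1 applies and gives
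$$
N(Q)+N(P_T^\perp E)\le L\eta\sqrt p\,\tau^2 .
$$

The set $\mathcal F=\{(i,j):|\Delta_{ij}|>\tau/2\}$ has at most $4\nu^2n$ elements in each row and column. Write
$$
W^k=P_{\mathcal I}E+Y'+Y'',
$$
with $Y'$ supported on $\mathcal F$ and $Y''$ on its complement. The matrix $Y'+Y''$ equals $E-\psi_\tau(E)$ on $\mathcal I^c$ and $\psi_\tau(S^*-E)$ on $\mathcal I$. Therefore $|Y'_{ij}|\le2|\Delta_{ij}|$. Also $|Y''_{ij}|\le\tau$, and $Y''$ is supported on outliers of size at most $2\tau$. By (A.1), (A.2) and (G4) with $\vartheta=\max(\theta,1)$,
$$
N(P_TY')\le o(1)N(\Delta),\qquad N(P_TY'')\le L\eta\vartheta\tau .
$$

For $X=P_T\Delta$, split each row as in Appendix A.3. Event (G3) gives
$$
\|P_TP_{\mathcal I}X\|_a\le(\alpha+o(1))\|\Delta\|_a,\qquad [P_{\mathcal I}X]\le(\alpha+o(1))\|\Delta\|_r+\sqrt{2p}\,\|\Delta\|_a .
$$
The factor $\log n$ in $N$ absorbs the last term and the corresponding term in (A.1). Hence $N(P_TP_{\mathcal I}X)\le(\alpha+o(1))N(\Delta)$.

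Now use $P_T^\perp\Delta=P_T^\perp E$, and apply Lemma A.3(c) to $\bar E^{k_0}$. We obtain
$$
N(\Delta^k)\le(\alpha+o(1))N(\Delta^{k-1})+L\eta\big(\sqrt p\,\tau_k^2+\alpha^{k-1-k_0}e_{k_0}\big)+N(P_TY''), \tag{A.11}
$$
with $o(1)$ uniform in $k$. Because $\eta\sqrt p\,\theta=\sqrt{2p\lambda_0}$, the additive terms total at most $Ln^{-\epsilon/2}\tau_k$. Thus
$$
N(\Delta^k)\le\gamma\nu\tau_k\le\nu\tau_{k+1},
$$
which proves (A.10).

*Exact recovery.* Fix a large $n$ and let $k\to\infty$. There are two cases.

Suppose $\tau_k\to0$. Eventually $2\tau_k$ is below the magnitude of every outlier, so $Y''=0$. Divide (A.11) by $\tau_{k+1}\ge\gamma\tau_k$. The resulting recursion has a coefficient below one and an additive term tending to zero. Hence $N(\Delta^{k-1})/\tau_k\to0$, and therefore $\|E^{k-1}\|_\infty/\tau_k\to0$. This gives convergence and the exact support for all large $k$.

Otherwise $\tau_k$ is eventually constant. Outside $\mathcal I\cup\mathcal F$, both $S^k$ and $S^*$ vanish, so $E^k=-R^k$ there. By (G3), the adjoint form of (A.2), and Lemma A.1(b),
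$$
\|E^k\|_a\le\|R^k\|_a+\|P_{\mathcal I\cup\mathcal F}E^k\|_a\le\|R^k\|_a+(\sqrt\alpha+o(1))\|E^k\|_a .
$$
Lemma 3.2 gives $R^k\to0$. Thus $E^k\to0$ and $S^k\to S^*$. The nonzero entries of $S^k$ exceed a fixed threshold, so its support is eventually $\mathcal I$. ∎

### A.6. The main results

**Proof of Theorem 2.1.** If some $\tau_j$ with $j\le k$ exceeds $\log^2n$, the asserted lower bound is negative. Otherwise Theorem 3.1 applies. The Gaussian density is at most $(2\pi)^{-1/2}$, so $w(t)\le c_\alpha t^3/3$. Hence
$$
e_k^3\ge(1-3w_k)e_{k-1}^3\ge e_{k-1}^3-c_\alpha\tau_k^3 .
$$
Summing proves the inequality. As $t\to0$, we have $w(t)=c_\alpha t^3/3+O(t^5)$. For constant $\tau$ and $e_{k-1}\ge1/2$, it follows that
$$
e_{k-1}^3-e_k^3=c_\alpha\tau^3\big(1+O(\tau^2)\big).
$$
This gives the halving time. ∎

**Proof of Theorem 2.2.** Apply Propositions 3.4 and 3.3 with $l=1$, for which $t_1=\theta$. ∎

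**Proof of Theorem 2.3.** We first determine the decisions of rule (1.2) when its residuals are replaced by $r_k$. Write
$$
r_k=\tau_kh(t_k),\qquad h(t)=\frac{\sqrt{w(t)(1-w(t))}}t .
$$
Since $G(t_+)\le(1-\sqrt{0.8})/0.6<0.18<G(1)$, we have $t_+<1$. The function
$$
\frac{G(t)}{tG'(t)}=\int_0^1x^2e^{t^2(1-x^2)/2}\,dx
$$
is increasing, and $G'(1)/G(1)>2.4$. On $(0,t_+]$ we therefore have
$$
t(\log h^2)'=\frac{tG'}G\cdot\frac{1-2w}{1-w}-2\ \ge\ 2.4\,(2-1/\gamma)-2>0 .
$$
So $h$ is increasing there.

Suppose $t_{k-1},t_k\le t_+$.

- If $\tau_k=\tau_{k-1}$, then $t_k=F(t_{k-1})>t_{k-1}$, so $r_k/r_{k-1}>1$.
- If $\tau_k=\gamma\tau_{k-1}$, then $t_k=\gamma F(t_{k-1})\le t_{k-1}$, so $r_k/r_{k-1}\le\gamma<0.9$.

Thus, until some $t_k$ exceeds $t_+$, the penalty is reduced exactly after iterations $k_w+1,k_w+3,k_w+5,\dots$. Each test is decided with a fixed margin. By Theorem 3.1, the actual method makes the same decisions with high probability over any fixed number of these steps, uniformly for $\theta$ in a compact subset of $(0,\infty)$. During this phase,
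$$
t_{k_w+2j}=\Phi^j\big(F^{k_w-1}(\theta)\big),\qquad \Phi=\gamma\,F\circ F .
$$
The ratio $\Phi(t)/t$ is strictly increasing and equals one at $t_c$. The identity $(1-w(t_c))(1-w(F(t_c)))=\gamma$ shows that $F(t_c)<t_+$.

*Part 1.* It suffices to treat subsequences along which $\theta\to\theta_\infty\in(\theta_c,\infty]$. If $\theta_\infty>t_+$, use Theorem 2.2. Otherwise, the $\Phi$-orbit of $F^{k_w-1}(\theta_\infty)>t_c$ diverges. The scalar sequence for $\theta_\infty$ therefore has a first index $l$ with $t_l>t_+$. All tests that determine $\tau_l$ are covered above. By continuity, the actual thresholds satisfy $t_l\ge t_++c$ with high probability, for some $c>0$. Apply Proposition 3.4.

*Part 2.* Let $\theta\le\theta_0<\theta_c$, and take $t_-$ from Proposition 3.3. If $\theta\le t_-$, apply that proposition with $l=1$. For $\theta\in[t_-,\theta_0]$, the scalar sequence stays below $F(t_c)<t_+$, so the reductions alternate forever. Moreover,
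$$
t_{k_w+2j}\le\Phi^j\big(F^{k_w-1}(\theta_0)\big)\to0 .
$$
Choose a fixed $j$ for which this is at most $t_-$, and apply Proposition 3.3 with $l=k_w+2j$.

*Part 3.* The backward iterates $F^{-j}(t_c)$ tend to zero, and $F(t)^{-3}=t^{-3}-c_\alpha+O(t^2)$. Summing along these iterates gives $\theta_c^{-3}\sim c_\alpha k_w$. ∎
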